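\documentclass[11pt,reqno,tbtags,a4paper]{amsart}
\usepackage{amssymb}

\title[Sums of Bernoulli variables and real zeros]
{Better-than-average sums of Bernoulli variables and real zeros, or:
How many seats does a party win?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\scm{\operatorname{sc}}
\newcommand\scp{\operatorname{sc}^+}
\newcommand\Wr{\operatorname{Wr}}
\newcommand\Bin{\operatorname{Bin}}
\newcommand\cP{\mathcal P}
\newcommand\ii{\mathrm{i}}
\newcommand\dd{\,\mathrm{d}}

\begin{document}

\begin{abstract}
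Take $n$ independent copies of a finite sum of independent Bernoulli
variables with arbitrary parameters. We show that, conditioned on their total,
the number of copies that exceed their mean, or that reach any given level, is
again distributed as a sum of independent Bernoulli variables. For a fixed
level, the parameters belonging to consecutive totals interlace.
The proof constructs linear maps that preserve the class of polynomials with
nonnegative coefficients and real zeros, using the positivity theorem of Karp
and Purbhoo for Wronskians.
The results apply to the number of seats won with a given number of votes in
identically composed districts, and to the Radon partition of $d+2$ uniform
points in a ball of odd dimension $d$.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.)
random variables with sum $S_n$, and define
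\begin{align}\label{wn}
W_n:=\#\{i\le n: X_i>S_n/n\},
\qquad
W_{n,r}:=\#\{i\le n: X_i\ge r\}.
\end{align}
Janson and Smith \cite{JS}, motivated by approval voting, found that $W_n$ has
an Eulerian distribution when $n\ge2$ and the $X_i$ are uniform on an
interval. The Eulerian polynomials have only real zeros \cite{Frobenius}.
Hence, in that case, $W_n$ is \emph{Poisson binomial}, i.e., distributed as a
finite sum of independent Bernoulli variables, although the events
$\{X_i>S_n/n\}$ are dependent. This property by itself yields log-concavity,
tail bounds and a normal approximation with an error bound \cite{Pitman}.

Other distributions are proposed for study in \cite[Section~4]{JS}, where the
normal case with $n=4,5$ already leads to volumes of spherical polyhedra.
Simple formulas are thus not to be expected. Does the representation by
independent Bernoulli variables survive without them?

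Our main result is that it does, given $S_n$, whenever the $X_i$ are
themselves Poisson binomial. Normal variables are a limiting case.

\begin{theorem}\label{T1}
Let $X_1,\dots,X_n$ be i.i.d.\ Poisson binomial variables, and let $r$ be an
integer. For each $m$ with $\P(S_n=m)>0$ there are numbers
$1\ge q_1(m)\ge\dots\ge q_n(m)\ge0$ such that
\begin{align}\label{t1}
\E\bigl(z^{W_{n,r}}\mid S_n=m\bigr)=\prod_{j=1}^n\bigl(1-q_j(m)+q_j(m)z\bigr).
\end{align}
If also $\P(S_n=m+1)>0$, then
\begin{align}\label{t1b}
q_1(m+1)\ge q_1(m)\ge q_2(m+1)\ge q_2(m)\ge\dots\ge q_n(m+1)\ge q_n(m).
\end{align}
In particular (take $r=\lfloor m/n\rfloor+1$), the conditional distribution of
$W_n$ given $S_n=m$ is Poisson binomial.
\end{theorem}

The total does not have to be fixed. In the next theorem, a constant total
and arbitrary weights give back \eqref{t1}, while an Eulerian total and unit
weights give the approval ballots of \cite{JS}.

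\begin{theorem}\label{T2}
Let $\xi_{il}$, $1\le i\le n$, $1\le l\le N$, be $nN$ exchangeable
$\{0,1\}$-valued random variables whose sum is Poisson binomial.
Then, for every integer $r$,
\begin{align}\label{t2}
\#\{i\le n:\xi_{i1}+\dots+\xi_{iN}\ge r\}
\end{align}
is Poisson binomial. This remains true if the distribution of $(\xi_{il})$ is
reweighted by $\prod_{i,l}a_l^{\xi_{il}}$, for any $a_1,\dots,a_N>0$.
\end{theorem}

The assumption on the sum cannot be dropped, as the case $N=r=1$ shows.

Both theorems come from a result on polynomials. Let $\cP_n$ be the set of
nonzero polynomials of degree at most $n$ with nonnegative coefficients and
only real zeros. Each $g\in\cP_n$ can be written uniquely as
$g(1)\prod_{j=1}^n(1-q_j+q_jz)$ with $1\ge q_1\ge\dots\ge q_n\ge0$; we call
the $q_j$ its \emph{parameters}. We write $g\prec h$ if the parameters of $g$
and $h$ interlace as those for $m$ and $m+1$ do in \eqref{t1b}.
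The coefficient of $x^m$ is denoted by $[x^m]$.

\begin{theorem}\label{T3}
Let $A$ and $B$ be polynomials with nonnegative coefficients such that
$A(0)>0=B(0)$ and $\deg A<\deg B$. Suppose that
\begin{align}\label{wr}
\text{every complex zero of $AB'-A'B$ lies in $(-\infty,0]$.}
\end{align}
Let $n\ge1$ and $K\ge n\deg B$, and define a linear map $T$ by
\begin{align}\label{T}
T(t^m)(z):=\binom Km^{-1}[x^m]\bigl(A(x)+zB(x)\bigr)^n,
\qquad 0\le m\le K.
\end{align}
Then $T$ maps $\cP_K$ into $\cP_n\cup\{0\}$. Moreover, for $0\le m<K$,
$T(t^m)\prec T(t^{m+1})$ whenever both are nonzero.
\end{theorem}

The proofs are in Section~\ref{Spf}. They rest on the theorem of Karp and
Purbhoo \cite{KP}, a positive form of the Shapiro--Shapiro conjecture proved
in \cite{MTV}. Section~\ref{Svoting} contains applications to voting and to
Sylvester's problem. It also shows that in Theorem~\ref{T1} the $X_i$ must be
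identically distributed, and that log-concavity of their distribution is not
enough.

\begin{remark}\label{Rearlier}
The earlier results on real zeros that we know of concern the extreme levels.
The number of empty boxes in the classical occupancy problem is Poisson
binomial by Harris and Park \cite{HP} and Vatutin and Mikhailov \cite{VM},
and \eqref{t1} for $r=1$ can be deduced from the work of Br\"and\'en and Saud
Maia Leite \cite{BS} on totally nonnegative matrices.

For general levels, weaker forms of negative dependence have been proved.
The indicators of the events $\{X_i\ge r\}$ are negatively associated given
$S_n$ by Joag-Dev and Proschan \cite{JP}, and for balls in boxes they are
conditionally negatively associated by Kahn and Neiman \cite{KN}.
For normal variables, Chan, Kalai, Narayanan, Ter-Saakov and White
\cite{Chan} proved that the distribution of $W_n$ is ultra log-concave.
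In the setting of Theorem~\ref{T1}, the indicators are exchangeable, so
\eqref{t1} says that their conditional joint distribution is strongly Rayleigh
\cite[Theorem~3.8]{BBL}. This implies all three properties.
\end{remark}

\begin{remark}\label{RBB}
The maps \eqref{T} are in general not among the preservers of real zeros
classified by Borcea and Br\"and\'en \cite{BB}, because the sign of the zeros
matters. For $A=1+2x$, $B=x^2$, $n=2$ and $K=4$, the image of $t^2(t-2)^2$ is
$z^2-\frac83z+\frac83$, which has no real zero.
\end{remark}

\section{Preliminaries}\label{Sprel}

A random variable with values in $\{0,\dots,n\}$ is Poisson binomial if and
only if its probability generating function belongs to $\cP_n$.
If $g\in\cP_n$ has parameters $q_j$, then
$t^ng(1-1/t)/g(1)=\prod_j(t-q_j)$. Hence a nonzero limit of polynomials in
$\cP_n$ belongs to $\cP_n$, the parameters converge, and the relation $\prec$
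passes to such limits. For $z<0$, let $\nu(g,z)$ be the number of zeros of $g$
in $(z,0]$; zeros are counted with multiplicity unless we say otherwise.
Since $\nu(g,z)=\#\{j:q_j>1/(1-z)\}$, we have $g\prec h$ provided
\begin{align}\label{nu}
0\le\nu(h,z)-\nu(g,z)\le1\qquad\text{for all but finitely many $z<0$.}
\end{align}

For a finite real sequence $v$, let $\scm(v)$ be the number of sign changes
when the zero terms are deleted, and let $\scp(v)$ be the largest number of
sign changes that can be obtained by giving signs to the zero terms.
The \emph{Wronskian} of polynomials $f_0,\dots,f_n$ is
$\Wr(f_0,\dots,f_n):=\det\bigl(f_j^{(i)}\bigr)_{i,j=0}^n$.
We use the following result.

\begin{theorem}[Karp and Purbhoo]\label{TKP}
Let $f_0,\dots,f_n$ be linearly independent real polynomials such that every
complex zero of $\Wr(f_0,\dots,f_n)$ lies in $(-\infty,0]$. Then the
coefficient sequence of any real linear combination of $f_0,\dots,f_n$ has at
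most $n$ sign changes.
\end{theorem}

More precisely, \cite[Theorem~1.3(v) and Proposition~1.12(ii)]{KP}, where
multiple zeros are allowed, show that the nonzero maximal minors of the
coefficient matrix of $f_0,\dots,f_n$ all have the same sign. The bound on
sign changes then follows from a theorem of Gantmacher and Krein; see
\cite[\S1.3.4]{KP}.

We also need polar forms; see \cite{Ramshaw}. For a polynomial $U$ of degree at
most $K$, there is a unique symmetric polynomial $U[p_1,\dots,p_K]$ that is
affine in each variable and satisfies $U[p,\dots,p]=U(p)$. By uniqueness, if
\begin{align*}
U(p)=\sum_{m=0}^Ku_mp^m(1-p)^{K-m}=\sum_{k=0}^K\alpha_k(p-p_0)^k,
\end{align*}
then, with $e_k$ the $k$th elementary symmetric polynomial,
\begin{align}
U[p_1,\dots,p_K]
&=\sum_{m=0}^Ku_m\binom Km^{-1}[t^m]\prod_{i=1}^K(1-p_i+p_it)\label{pol1}\\
&=\sum_{k=0}^K\alpha_k\binom Kk^{-1}e_k(p_1-p_0,\dots,p_K-p_0).\label{pol2}
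\end{align}

\section{Proofs}\label{Spf}

We begin with Theorem~\ref{T3}. Let $A$, $B$, $n$ and $K$ be as there, and put
$D:=AB'-A'B$. Since $B/A$ is not constant, $D$ is not the zero polynomial.
The plan is to embed $Tg$ in a sequence of polynomials that has exactly $n$
sign changes at every $z<0$, and then to argue as in Sturm's theorem.
The first lemma gives the upper bound.

\begin{lemma}\label{Lupper}
For every real $z$, the coefficient sequence of $(A(x)+zB(x))^n$ has at most
$n$ sign changes.
\end{lemma}

\begin{proof}
Let $\rho:=B/A$. Multiplying $n+1$ functions by a common factor multiplies
their Wronskian by the $(n+1)$th power of that factor. Also, by the chain rule,
$\Wr(1,\rho,\dots,\rho^n)=(\rho')^{n(n+1)/2}\prod_{k=1}^nk!$.
Since $\rho'=D/A^2$, we obtain
\begin{align}\label{wrn}
\Wr\bigl(A^n,A^{n-1}B,\dots,B^n\bigr)=D^{n(n+1)/2}\prod_{k=1}^nk!.
\end{align}
Thus the polynomials $A^{n-k}B^k$ are linearly independent, and by \eqref{wr}
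they satisfy the assumption of Theorem~\ref{TKP}. Their span contains
$(A+zB)^n$.
\end{proof}

Define
\begin{align}\label{Uz}
U_z(p):=(1-p)^K\Bigl(A\Bigl(\frac p{1-p}\Bigr)+zB\Bigl(\frac p{1-p}\Bigr)\Bigr)^n,
\end{align}
a polynomial in $p$ of degree at most $K$. Its coefficients $u_m$ in
\eqref{pol1} are $[x^m](A+zB)^n$, and therefore
\begin{align}\label{UT}
U_z[p_1,\dots,p_K]=T\Bigl(\prod_{i=1}^K(1-p_i+p_it)\Bigr)(z).
\end{align}

A \emph{knot sequence} is a nondecreasing sequence $\tau_1,\dots,\tau_L$ that
consists of $K$ zeros, then some (possibly no) \emph{interior knots} in
$(0,1)$, and then $K$ ones. Its \emph{control sequence} is
\begin{align}\label{cj}
c_j(z):=U_z[\tau_{j+1},\dots,\tau_{j+K}],\qquad 0\le j\le L-K.
\end{align}
The first step of the next proof is the knot insertion argument from the
theory of splines \cite{LR}.

\begin{lemma}\label{Lexact}
Suppose that $K>n$ and that the interior knots are distinct. Then
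$\scm\bigl(c_0(z),\dots,c_{L-K}(z)\bigr)=n$ for every $z<0$.
\end{lemma}

\begin{proof}
Fix $z<0$. We first show, for an arbitrary knot sequence, that inserting a knot
$s\in(0,1)$ cannot increase the number of sign changes of the control sequence.
Let $s$ be inserted between $\tau_i$ and $\tau_{i+1}$, and let $(c'_j)$ be the
new control sequence. Then $c'_j=c_j$ for $j\le i-K$ and $c'_j=c_{j-1}$ for
$j>i$. For the remaining $j$,
\begin{align*}
c'_j=U_z[s,\tau_{j+1},\dots,\tau_{j+K-1}]
\qquad\text{with}\qquad \tau_j\le s\le\tau_{j+K},
\end{align*}
and this is a convex combination of $c_{j-1}$ and $c_j$, because the polar form
is symmetric and affine in each variable. Hence $(c'_j)$ consists of values, at
a nondecreasing sequence of points, of the piecewise linear function that
interpolates $(c_j)$. Thus $\scm(c')\le\scm(c)$.

Without interior knots, $c_j=\binom Kj^{-1}[x^j](A+zB)^n$ by \eqref{UT}.
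Lemma~\ref{Lupper} therefore gives $\scm(c)\le n$ for every knot sequence.

For the lower bound, note that $A+zB$ is positive at $0$ and has a negative
leading coefficient, so it has a zero $x_0>0$. This zero is simple, since
otherwise $D(x_0)=0$, contrary to \eqref{wr}. Hence $U_z$ has a zero of order
exactly $n$ at $p_0:=x_0/(1+x_0)\in(0,1)$. By \eqref{pol2},
\begin{align}\label{alt}
U_z[\underbrace{p_0,\dots,p_0}_{K-n},s_1,\dots,s_n]
=\alpha_n\binom Kn^{-1}\prod_{i=1}^n(s_i-p_0),
\qquad \alpha_n\ne0.
\end{align}
The point $p_0$ occurs at most once among the given knots, and $K-n\ge1$.
We may thus insert copies of $p_0$ until it occurs exactly $K-n$ times.
There are then $n+1$ windows of $K$ consecutive knots that contain all these
copies. They contain, in order, $n,n-1,\dots,0$ knots smaller than $p_0$, and
their other knots different from $p_0$ are larger. By \eqref{alt}, the
corresponding terms of the control sequence are nonzero and alternate in sign.
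So the refined control sequence has at least $n$ sign changes, and hence so
does the original one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
If $K=n$, then $A=a$ and $B=bx$ for some $a,b>0$, so $Tg(z)=a^ng(bz/a)$ and the
result is clear. Assume that $K>n$.

Take interior knots $0<p_1<\dots<p_{K+1}<1$. For $j\le K$, the window in
\eqref{cj} consists of $K-j$ zeros and $p_1,\dots,p_j$. By \eqref{UT}, $c_j$ is
then a linear combination of $T(1),T(t),\dots,T(t^j)$ with strictly positive
coefficients. Similarly, $c_{K+1}=U_z[p_2,\dots,p_{K+1}]$ is such a combination
of $T(1),\dots,T(t^K)$. Let $r\ge1$ be the order of the zero of $B$ at $0$.
The polynomial $A^{n-k}B^k$ has nonnegative coefficients, and its lowest term
has degree $kr$. Consequently, for $0\le j\le K+1$, the polynomial $c_j(z)$ has
nonnegative coefficients, and
\begin{align}\label{deg}
c_j(0)>0,\qquad \deg c_j=\min\bigl(n,\lfloor j/r\rfloor\bigr).
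\end{align}
Since $K\ge nr$, these degrees increase from $0$ at $j=0$ to $n$ at $j=K$, in
steps of $0$ or $1$.

Let $k\in\{K,K+1\}$ and $s_k(z):=\scm(c_0(z),\dots,c_k(z))$. Let $z<0$ be a
point where none of $c_0,\dots,c_{K+1}$ vanishes. By \eqref{deg}, we can choose
$\alpha<z<\beta<0$, where none of them vanishes either, such that
$s_k(\alpha)=n$ and $s_k(\beta)=0$. Lemma~\ref{Lexact} shows that the
Sturm-type Lemma~\ref{LS} applies on both $[\alpha,z]$ and $[z,\beta]$.
Hence $c_k$ has at least $n-s_k(z)$ zeros in $(\alpha,z)$ and at least $s_k(z)$
zeros in $(z,\beta)$. As $\deg c_k=n$, these are all its zeros. Thus
\begin{align}\label{count}
c_k\in\cP_n\qquad\text{and}\qquad \nu(c_k,z)=s_k(z).
\end{align}
Clearly $0\le s_{K+1}(z)-s_K(z)\le1$, so $c_K\prec c_{K+1}$ by \eqref{nu}.

By \eqref{UT}, we have shown that
\begin{align}\label{last}
T\Bigl(\prod_{i=1}^K(1-p_i+p_it)\Bigr)\prec
T\Bigl(\prod_{i=2}^{K+1}(1-p_i+p_it)\Bigr),
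\end{align}
with both sides in $\cP_n$. Every $g\in\cP_K$ is a limit of positive multiples
of products of the kind on the left, so $Tg\in\cP_n\cup\{0\}$.
Finally, let $p_1,\dots,p_{K-m}\to0$ and $p_{K-m+1},\dots,p_{K+1}\to1$.
The two products in \eqref{last} tend to $t^m$ and $t^{m+1}$, which gives the
last assertion.
\end{proof}

It remains to verify \eqref{wr} for the two parts of a polynomial with negative
zeros. These parts themselves may have nonreal zeros.

\begin{lemma}\label{Lcut}
Let $P(x)=\prod_{l=1}^N(1+a_lx)=\sum_{j=0}^N\pi_jx^j$ with all $a_l>0$, and let
$1\le r\le N$. Then
\begin{align}\label{AB}
A(x):=\sum_{j<r}\pi_jx^j,\qquad B(x):=\sum_{j\ge r}\pi_jx^j
\end{align}
satisfy the assumptions of Theorem~\ref{T3}.
\end{lemma}

\begin{proof}
All $\pi_j$ are positive, so only \eqref{wr} requires proof. We have
\begin{align}\label{Dw}
D(x)=\sum_{i<r\le j}(j-i)\pi_i\pi_jx^{i+j-1}=x^{r-1}w(x),
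\end{align}
where $w$ is a polynomial of degree $N-1$. By continuity we may assume that the
zeros $x_l:=-1/a_l$ of $P$ are distinct.

Fix $l$ and write $P(x)=(1+a_lx)\sum_{j=0}^{N-1}b_jx^j$. Then $b_{r-1}>0$, and
\begin{align*}
A(x)=(1+a_lx)\sum_{j\le r-2}b_jx^j+b_{r-1}x^{r-1}.
\end{align*}
Thus $A(x_l)=b_{r-1}x_l^{r-1}$. Since $D=AP'-A'P$ and $P(x_l)=0$, it follows
that $w(x_l)=b_{r-1}P'(x_l)$. The values of $P'$ at consecutive zeros of $P$
have opposite signs. Hence $w$ vanishes in each of the $N-1$ intervals between
these zeros, and this accounts for all zeros of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Bernoulli summands with parameter $0$ or $1$ may be removed, after a shift of
$r$ and $m$. We may thus assume that $\E x^{X_1}=P(x)/P(1)$, with $P$ as in
Lemma~\ref{Lcut} and $N\ge0$. If $r\le0$ or $r>N$, then $W_{n,r}$ is
identically $n$ or $0$, and there is nothing to prove. Otherwise, with
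\eqref{AB} and $K:=nN$, independence gives
\begin{align*}
\E\bigl(z^{W_{n,r}};\,S_n=m\bigr)=P(1)^{-n}[x^m](A+zB)^n,
\end{align*}
which is a positive multiple of $T(t^m)(z)$. Both \eqref{t1} and \eqref{t1b}
now follow from Lemma~\ref{Lcut} and Theorem~\ref{T3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We may again assume that $1\le r\le N$. Let $K:=nN$, and let
$g(t)=\sum_mg_mt^m\in\cP_K$ be the probability generating function of
$\sum_{i,l}\xi_{il}$ before the reweighting. By exchangeability, each array
with $m$ ones has probability $g_m/\binom Km$. Define $A$ and $B$ by
\eqref{AB}, using the given $a_l$ (all equal to $1$ if there is no
reweighting). The sum of $\prod_{i,l}a_l^{\xi_{il}}$ times $z$ raised to the
count \eqref{t2}, over all arrays with $m$ ones, is $[x^m](A+zB)^n$.
Hence the count has probability generating function $Tg(z)/Tg(1)$, which
belongs to $\cP_n$ by Lemma~\ref{Lcut} and Theorem~\ref{T3}.
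\end{proof}

\section{Applications in voting theory, and examples}\label{Svoting}

Consider $n$ districts with $N$ voters each. The voters act independently, and
voter number $l$ in each district supports a certain party with probability
$\theta_l$. The numbers $\theta_1,\dots,\theta_N$ are arbitrary, so a district
may contain any mixture of loyal and undecided voters, but all districts have
the same composition. The party wins the seat of a district if it receives at
least $r$ votes there. Suppose that only its total number of votes $m$ is
announced. The results in the districts are then dependent, but by
Theorem~\ref{T1}:
\begin{quote}
\emph{Given the total vote, the number of seats is distributed as the number
of heads in $n$ independent tosses of suitably biased coins.}
\end{quote}

Let $\mu$ and $\sigma^2$ be the conditional mean and variance of the number $W$
of seats, and assume $\sigma>0$. The standard bounds for sums of independent
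Bernoulli variables \cite{Pitman} apply. The conditional distribution of $W$ is
log-concave, its modes are within $1$ of $\mu$, and
\begin{gather}
\P\bigl(|W-\mu|\ge t\mid S_n=m\bigr)\le2\exp\Bigl(-\frac{t^2}{2\sigma^2+2t/3}\Bigr),
\qquad t\ge0,\\
\sup_k\Bigl|\sigma\P(W=k\mid S_n=m)-\frac1{\sqrt{2\pi}}e^{-(k-\mu)^2/(2\sigma^2)}\Bigr|
\le\frac C\sigma,
\end{gather}
where $C$ is an absolute constant. In particular, these bounds are uniform in
$n$, $N$, $r$, $m$ and the $\theta_l$. Furthermore, by \eqref{t1b}, the
intervals $[q_j(m),q_j(m+1)]$ do not overlap. Integrating $1-2q$ over them
shows that one additional vote changes $\sigma^2=\sum_jq_j(1-q_j)$ by at most
$1/4$.

Given $m$, the results in the districts are exchangeable, and their sum is
Poisson binomial. They therefore satisfy the assumption of Theorem~\ref{T2}.
If the districts are grouped into regions of equal size, each decided by the
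same quota of districts, then the number of regions won is also Poisson
binomial. By induction, the same holds for any number of such tiers.

\begin{example}[Approval ballots]\label{Eapp}
In the model of \cite{JS}, a voter has i.i.d.\ uniform utilities for $K\ge2$
candidates and approves those above the mean. The approvals are exchangeable,
and their number is Eulerian and thus Poisson binomial. Suppose that the
candidates belong to $n$ parties with $N$ candidates each. By
Theorem~\ref{T2}, the number of parties with at least $r$ approved candidates
is Poisson binomial. For instance, with $n=3$ and $N=r=2$, the map $T$ for
$A=1+2x$ and $B=x^2$ sends the Eulerian generating function
$(t+26t^2+66t^3+26t^4+t^5)/120$ to $(241+328z+31z^2)/600$.
\end{example}

\begin{example}[Two limiting cases]\label{Elim}
Let $X_i\sim\Bin(N,\frac12)$, condition on $S_n=m$, and let $N\to\infty$.
The limit of $(X_1,\dots,X_n)$ is the allocation of $m$ balls, independently
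and uniformly, to $n$ boxes. Hence the number of boxes with at least $r$ balls
is Poisson binomial.

Next, let $n\ge2$, take $m=nh$ balls, and let $h\to\infty$. By the central
limit theorem, the vector $((X_i-h)/\sqrt h)_i$ converges in distribution to
$(Z_i-\overline Z)_i$, where $Z_1,\dots,Z_n$ are i.i.d.\ standard normal with
mean value $\overline Z$. The coordinates of the limit are almost surely
nonzero. Taking $r=h+1$, we see that $W_n$ is Poisson binomial for normal
samples, without conditioning. This is the distribution considered in
\cite[Example~4.2]{JS}.
\end{example}

The district model also occurs in geometry. Any $d+2$ points in general
position in $\mathbb R^d$ have a unique \emph{Radon partition} into two sets
with intersecting convex hulls. Let $R$ be the size of one of the two sets,
chosen by a fair coin. For Gaussian points, $R$ is distributed as $W_{d+2}$ for
normal variables \cite{FNP}. Chan et al.\ \cite[Problem~7.1]{Chan} ask whether
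their theorem on ultra log-concavity extends to uniform points in a convex
body. By Newton's inequalities, the next result gives a positive answer for
balls, and hence ellipsoids, of odd dimension.

\begin{theorem}\label{Tball}
Let $d\ge3$ be odd, and take $d+2$ independent uniform points in a ball in
$\mathbb R^d$. Consider also $(d+1)^2$ voters, of whom a uniformly random half
support a party, and divide all but one of them into $d+2$ districts of size
$d$. Then $R$ is distributed as the number of districts in which the party has
a majority. In particular, $R$ is Poisson binomial.
\end{theorem}

\begin{proof}
Let $n:=d+2$, $r:=(d+1)/2$ and $M:=(d+1)^2/2$, so that $2M=nd+1$. Let $W$ be
the number of districts won, and define $A$ and $B$ by \eqref{AB} with
$P=(1+x)^d$. Then
\begin{align}\label{ball1}
\P(W=j)=\binom nj\binom{2M}M^{-1}[x^M]\,(1+x)A^{n-j}B^j.
\end{align}
The number of supporters in the districts is $M$ or $M-1$, so it is Poisson
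binomial, and hence so is $W$ by Theorem~\ref{T2}.

Kabluchko and Panzo \cite[Theorem~3.9, with $\beta=0$]{KPanzo} proved that, for
odd $d$ and $1\le k<n/2$,
\begin{align}\label{ball2}
\P(R=n-k)=\binom nk\int_{-\infty}^\infty
\bigl(G^{n-k}(1-G)^k-(-1)^kG^n\bigr)\dd\lambda.
\end{align}
Here $\lambda$ is the probability measure with density proportional to
$(\cosh t)^{-nd-2}$, and
\begin{align*}
G(t):=\frac12+\ii\kappa\int_0^t(\cosh y)^d\dd y,
\qquad
\kappa^{-1}:=\int_{-1}^1(1-y^2)^{r-1}\dd y.
\end{align*}
Substitute $\sinh t=\tan(\varphi/2)$ with $|\varphi|<\pi$, and put
$x:=e^{\ii\varphi}$ and $p:=x/(1+x)=(1+\ii\sinh t)/2$. The beta integral for a
binomial tail, which is a polynomial identity in $p$, gives
\begin{align*}
G(t)=\kappa\int_{-1}^{2p-1}(1-y^2)^{r-1}\dd y
=\sum_{j\ge r}\binom djp^j(1-p)^{d-j}=\frac{B(x)}{(1+x)^d}.
\end{align*}
Thus $1-G=A(x)/(1+x)^d$. Moreover, $\dd\lambda$ is proportional to
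$\cos^{2M}(\varphi/2)\dd\varphi$, and hence to $(1+x)^{2M}x^{-M}\dd\varphi$.
Comparing with \eqref{ball1}, we obtain
\begin{align*}
\binom nj\int_{-\infty}^\infty G^j(1-G)^{n-j}\dd\lambda=\P(W=j),
\qquad 0\le j\le n.
\end{align*}
Since $nr>M$, we have $\P(W=n)=0$, so the term $G^n$ in \eqref{ball2}
integrates to $0$. Thus $\P(R=j)=\P(W=j)$ for $n/2<j\le n$. Both
distributions are symmetric about $n/2$, and $n$ is odd, so they are equal.
\end{proof}

For $d=3$, \eqref{ball1} gives $\P(R=1)=405/12870$. The probability that one of
five points lies in the convex hull of the others is twice this, or $9/143$, in
agreement with Kingman's formula \cite{Kingman}.

\begin{example}[The assumptions of Theorem~\ref{T1}]\label{Esharp}
First, log-concavity is not enough. Let the $X_i$ be uniform on $\{0,1,2,3\}$,
and condition on $S_n=5$, where $n>5$. Then $W_n=W_{n,1}$, and its generating
function is proportional to
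\begin{align*}
F_n(z):=2\binom n2z^2+6\binom n3z^3+4\binom n4z^4+\binom n5z^5.
\end{align*}
As $n\to\infty$, $F_n(z/n)\to z^2(z^3+20z^2+120z+120)/120$. The cubic has
discriminant $-196800$, so $F_n$ has nonreal zeros for all large $n$.

Second, it is not enough that the $X_i$ are independent and Poisson binomial.
Let $X_1\sim\Bin(3,\frac12)$, and let $X_2-2$, $X_3-2$, $X_4-2$ be Bernoulli
with parameter $\varepsilon/(1+\varepsilon)$. Given $S_4=9$, the generating
function of $W_4=W_{4,3}$ is proportional to
$(1+9\varepsilon)z+9\varepsilon^2z^2+\varepsilon^3z^3$, which has nonreal zeros
for $0<\varepsilon<4/45$.
\end{example}

\begin{remark}\label{Ropen}
We do not know whether Theorem~\ref{T1} extends to all P\'olya frequency
distributions, for example to sums of geometric variables with different
parameters. The corresponding Wronskian then has positive zeros, and
Theorem~\ref{TKP} does not apply. Nor have we proved that $R$ is Poisson
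binomial for balls of even dimension, where the term $G^n$ in the formula of
\cite{KPanzo} need not integrate to $0$.
\end{remark}

\appendix
\section{A version of Sturm's theorem}\label{App}

The following lemma was used in the proof of Theorem~\ref{T3}. It replaces the
usual conditions on a Sturm sequence by the assumption that the total number of
sign changes is constant.

\begin{lemma}\label{LS}
Let $c_0,\dots,c_J$ be real polynomials, and suppose that, for some $n\ge1$,
\begin{align*}
\scm\bigl(c_0(z),\dots,c_J(z)\bigr)=n\qquad\text{for all $z\in[\alpha,\beta]$.}
\end{align*}
Let $0\le k\le J$, suppose that none of $c_0,\dots,c_k$ vanishes at $\alpha$ or
$\beta$, and put $s_k(z):=\scm(c_0(z),\dots,c_k(z))$. Then $c_k$ has at least
$|s_k(\alpha)-s_k(\beta)|$ zeros in $(\alpha,\beta)$, counted with
multiplicity.
\end{lemma}

\begin{proof}
For $0<\varepsilon<1$, let
$\tilde c_i:=\sum_{j=0}^J\varepsilon^{(i-j)^2}c_j$, $0\le i\le J$.
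All minors of the matrix $H:=(\varepsilon^{(i-j)^2})_{i,j}$ are positive, since
up to positive row and column factors it is a Vandermonde matrix with
increasing positive nodes. Such a matrix satisfies $\scp(Hv)\le\scm(v)$ for
every $v\ne0$; see \cite[Theorem~3.3]{Pinkus}. Hence $\scp(\tilde c(z))\le n$
on $[\alpha,\beta]$.

The set $\{v:\scm(v)\ge n\}$ is open, and $\tilde c\to c$ uniformly on
$[\alpha,\beta]$ as $\varepsilon\to0$. By compactness, for all small
$\varepsilon$,
\begin{align}\label{sturm}
\scm(\tilde c(z))=\scp(\tilde c(z))=n,\qquad z\in[\alpha,\beta].
\end{align}
The first equality implies that $\tilde c_0$ and $\tilde c_J$ do not vanish in
$[\alpha,\beta]$, and that $\tilde c_{i-1}(z)\tilde c_{i+1}(z)<0$ whenever
$\tilde c_i(z)=0$ with $0<i<J$; otherwise a suitable choice of signs for the
zero terms would create further sign changes.

Define $\tilde s_i$ in the same way as $s_i$. It follows that $\tilde s_i$ is
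locally constant at each point where $\tilde c_i\ne0$. Near a zero of
$\tilde c_k$, the function $\tilde s_{k-1}$ is therefore constant, and
$\tilde s_k-\tilde s_{k-1}\in\{0,1\}$. Thus $\tilde s_k$ changes by at most $1$
when $z$ passes such a zero. For small $\varepsilon$, $\tilde c_k$ does not
vanish at $\alpha$ or $\beta$, and $\tilde s_k=s_k$ at these points.
Hence $\tilde c_k$ has at least $|s_k(\alpha)-s_k(\beta)|$ distinct zeros in
$(\alpha,\beta)$. Now let $\varepsilon\to0$. Since $\tilde c_k\to c_k$ and
$c_k(\alpha)c_k(\beta)\ne0$, the result follows from Hurwitz's theorem.
\end{proof}

\end{document}
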